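# Matching the Marginal Metropolis–Hastings Algorithm with a Fixed Number of Particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The benchmark for Bayesian inference on the parameter of a state-space model is the marginal Metropolis–Hastings (MH) algorithm, which requires the intractable likelihood. Pseudo-marginal methods imitate it using a number of particles $M$ proportional to the number of observations $T$. Particle Gibbs needs fewer particles but imitates a Gibbs sampler, which can be much slower. We prove that the Rao–Blackwellised averaged acceptance ratio algorithm of Andrieu, Yıldırım, Doucet and Chopin (2021) imitates the marginal algorithm to any prescribed accuracy with $M$ independent of $T$, hence at cost $\mathcal O(T)$ per iteration. For strongly mixing models and proposals of range $h/\sqrt T$, the loss in asymptotic efficiency is $\mathcal O(h/\sqrt M)$, uniformly in $T$. Without strong mixing, the two chains remain close in total variation over any fixed number of iterations. This covers stochastic volatility and stable non-linear autoregressions in any dimension. For independent latent variables we also determine the gain from averaging: it is linear in $M$ when all particle paths are used, and at most logarithmic in the number of paths when they are subsampled.

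*Keywords:* Conditional sequential Monte Carlo; Intractable likelihood; Missing information; Particle MCMC; Spectral gap; State-space models.

## 1 Introduction

Consider a state-space model with parameter $\theta\in\Theta\subset\mathbb R^d$, latent path $z=z_{1:T}\in\mathsf Z^T$, observations $y=y_{1:T}$ and joint density

$$p_\theta(z,y)=\prod_{t=1}^T f_\theta(z_{t-1},z_t)\,g_\theta(z_t,y_t),$$

where $f_\theta(z_0,\cdot)$ stands for the initial density. The space $\mathsf Z$ is standard Borel, and $f_\theta,g_\theta$ are positive and may depend on $t$. Write $\ell_\theta(y)$ for the likelihood and $\pi_\theta(z)=p_\theta(z,y)/\ell_\theta(y)$. For a prior $\eta$, the posterior is $\pi(\theta,z)=\pi(\theta)\pi_\theta(z)$ with $\pi(\theta)\propto\eta(\theta)\ell_\theta(y)$.

If the likelihood were available, one could propose $\vartheta\sim q(\theta,\cdot)$ and accept with probability

$$\alpha(\theta,\vartheta)=\min\{1,r(\theta,\vartheta)\},\qquad r(\theta,\vartheta)=\frac{\eta(\vartheta)\ell_\vartheta(y)q(\vartheta,\theta)}{\eta(\theta)\ell_\theta(y)q(\theta,\vartheta)}.$$

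This is the *marginal algorithm*, with kernel $P$. In regular models the posterior has width of order $T^{-1/2}$ and $q$ is scaled accordingly. We say that $q$ has *range* $h/\sqrt T$ if its proposals satisfy $|\vartheta-\theta|\le h/\sqrt T$. We ask how much work an exact algorithm needs in order to perform like $P$.

**Example 1 (Stochastic volatility).** Let $Z_t=\mu+\phi(Z_{t-1}-\mu)+\sigma\epsilon_t$ be a stationary Gaussian autoregression, let $Y_t\mid Z_t\sim\mathcal N(0,e^{Z_t})$, and let $\theta=(\mu,\phi,\sigma)$. The likelihood is intractable. Neither $f_\theta$ nor $g_\theta$ is bounded below, so the strong mixing condition used in much of particle filter theory fails.

### 1.1 Estimating the likelihood

Particle marginal MH replaces $\ell_\theta(y)$ by an unbiased particle estimate (Andrieu and Roberts, 2009; Andrieu et al., 2010). The logarithm of this estimate has variance of order $T/M$, which must be kept of order one (Doucet et al., 2015). An iteration therefore costs $\mathcal O(T^2)$. Correlating successive estimates reduces $M$ to about $T^{1/2}$ in random effects models (Deligiannidis et al., 2018).

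### 1.2 Conditioning on the latent path

Particle Gibbs alternates updates of $\theta$ given $z$ with conditional sequential Monte Carlo (cSMC) updates of $z$ given $\theta$. With backward sampling (Whiteley, 2010) and under strong mixing, the second update works with $M$ independent of $T$ (Lee et al., 2020; Karjalainen et al., 2023). As $M\to\infty$, however, one recovers the Gibbs sampler (Andrieu et al., 2018). That sampler is slow when $z$ carries much more information about $\theta$ than $y$ does (Liu et al., 1994).

### 1.3 Estimating the likelihood ratio

Yıldırım et al. (2018) estimate $r(\theta,\vartheta)$ directly from cSMC paths. For independent latent variables they show that the error in the log-ratio stays of order one as $T\to\infty$ with $M$ bounded.

Andrieu et al. (2021) show how to average such ratios over all $M^T$ paths through the particles while preserving $\pi$. Their algorithm, MHAAR-RB, is the subject of this paper. They prove its validity and report large empirical gains, but their efficiency theorem concerns only independent ratio estimates without a latent variable.

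Summation over all paths also underlies the ensemble method of Shestopaloff and Neal (2013); see Finke et al. (2016). Corenflos (2025) proposes another cSMC update aimed at the marginal algorithm and leaves its analysis open. The error bounds for backward smoothing in Del Moral et al. (2010) and Dubarry and Le Corff (2013) concern additive functionals of the unconditional filter. Here the functional is multiplicative and the filter is conditional.

### 1.4 Contribution

In Section 2 we view MHAAR-RB as an MH update of $\theta$ given the whole particle cloud, in which the current path is hidden. Theorem 1 bounds what the cloud reveals about $\theta$. Under strong mixing, clouds built around paths from $\pi_\theta$ and from $\pi_\vartheta$ are at total variation distance at most

$$C\,|\theta-\vartheta|\sqrt{T/M}.$$

In effect, the missing information is divided by $M$. The theorem also gives a bound for unbounded models, under conditions on the exact smoothing distributions. No stability of the particle system is assumed.

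In Section 3 we deduce that MHAAR-RB reproduces the trajectories and burn-in of $P$ with $M$ independent of $T$. Under strong mixing it also inherits the asymptotic variances of $P$, and its spectral gap up to a fixed cap. To our knowledge these are the first such guarantees for a particle MCMC algorithm. In Section 4 we show that the scaling in $M$ is sharp and that subsampling the paths loses almost all of the gain. Proofs are in the Appendices.

Throughout, $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$ and $M\ge2$. The positive constants $c,C$ may change from line to line and never depend on $T$ or $M$.

## 2 What the particles reveal about the parameter

### 2.1 MHAAR-RB as an update given the cloud

Given $\zeta\in\Theta$ and a path $z$, the procedure $\mathrm{cSMC}(M,\zeta,z)$ builds a cloud $\mathbf v=(v_t^i)$ as follows. For $t=1,\dots,T$, it puts $z_t$ in a uniformly chosen position $k_t\in\{1,\dots,M\}$ and draws the other $M-1$ particles independently from

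$$\nu_{t,\zeta}(x)=\frac{\sum_i g_\zeta(v_{t-1}^i,y_{t-1})f_\zeta(v_{t-1}^i,x)}{\sum_i g_\zeta(v_{t-1}^i,y_{t-1})},$$

where $\nu_{1,\zeta}$ is the initial density. Randomising the position is harmless, because all later steps are symmetric in the labels.

Write $v^{\mathbf k}=(v_1^{k_1},\dots,v_T^{k_T})$. If $z\sim\pi_\theta$, then $(\mathbf k,\mathbf v)$ has density

$$M^{-T}\pi_\theta(v^{\mathbf k})\prod_{t=1}^T\frac{\prod_{i}\nu_{t,\zeta}(v_t^i)}{\nu_{t,\zeta}(v_t^{k_t})}=:\Psi_{\theta|\zeta}(\mathbf v)\,b_{\theta|\zeta}(\mathbf k\mid\mathbf v).\tag{1}$$

Here $\Psi_{\theta|\zeta}$ is the marginal law of the cloud and $b_{\theta|\zeta}$ is the conditional law of the hidden path. In particular, $b_{\theta|\theta}$ is the usual backward sampling law.

**Algorithm 1 (MHAAR-RB with refreshment).** Given $(\theta,z)$:

1. Draw $\vartheta\sim q(\theta,\cdot)$. With equal probabilities set $\zeta=\theta$ (a forward move) or $\zeta=\vartheta$ (a reverse move).
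2. Draw $\mathbf v\sim\mathrm{cSMC}(M,\zeta,z)$.
3. With probability $\min\{1,r(\theta,\vartheta)\Psi_{\vartheta|\zeta}(\mathbf v)/\Psi_{\theta|\zeta}(\mathbf v)\}$, draw $\mathbf k\sim b_{\vartheta|\zeta}(\cdot\mid\mathbf v)$ and return $(\vartheta,v^{\mathbf k})$.
4. If a forward move is rejected, draw $\mathbf k\sim b_{\theta|\theta}(\cdot\mid\mathbf v)$ and return $(\theta,v^{\mathbf k})$. If a reverse move is rejected, return $(\theta,z)$.

By (1), the ratio in a forward move equals

$$\frac{\eta(\vartheta)q(\vartheta,\theta)}{\eta(\theta)q(\theta,\vartheta)}\sum_{\mathbf k}b_{\theta|\theta}(\mathbf k\mid\mathbf v)\frac{p_\vartheta(v^{\mathbf k},y)}{p_\theta(v^{\mathbf k},y)}.$$

The ratio in a reverse move is the reciprocal of this expression with $\theta$ and $\vartheta$ exchanged. Algorithm 1 is therefore Algorithm 5 of Andrieu et al. (2021) with $\zeta_1(\theta,\vartheta)=\theta$, the choice made in their state-space experiments. An iteration costs $\mathcal O(M^2T)$, or $\mathcal O(MT)$ for independent latent variables.

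Denote its kernel by $\mathring P^M$. It is $\pi$-reversible: at equilibrium, accepted forward and reverse moves are time reversals of each other, and step 4 is symmetric.

The algorithm differs from $P$ through the factor $\Psi_{\vartheta|\zeta}/\Psi_{\theta|\zeta}$. We therefore study

$$\varepsilon(\theta,\vartheta):=\max_{\zeta\in\{\theta,\vartheta\}}\|\Psi_{\theta|\zeta}-\Psi_{\vartheta|\zeta}\|.$$

### 2.2 A bound uniform in the number of observations

Set

$$\Delta_t(x,x')=\log\frac{f_\vartheta(x,x')g_\vartheta(x',y_t)}{f_\theta(x,x')g_\theta(x',y_t)}.$$

The simplest setting is strong mixing.

**(S)** For all $t,\theta,\vartheta$ we have $0<f_-\le f_\theta\le f_+$, $\ 0<g_-\le g_\theta(\cdot,y_t)\le g_+$ and $|\Delta_t|\le L|\theta-\vartheta|$.

For unbounded models, let $\lambda$ be a measure of mass at most one on triples $(y,\theta,\vartheta)$. On first reading it can be taken to be a point mass. Put $\theta^0=\theta$ and $\theta^1=\vartheta$, and let $\mathbb E^j$ denote integration against $\lambda(\mathrm dy,\mathrm d\theta,\mathrm d\vartheta)\pi_{\theta^j}(\mathrm dz)$. The objects $V_t$, $D_t$ and $\bar\Delta_t$ below may depend measurably on the triple.

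**(A1)** There are functions $V_t\ge0$ and constants $a_1,a_2>0$ such that the following holds for $j=0,1$. For all paths $z,z'$ and all $t\ge2$, with $\bar V_t=V_t(z_t)+V_t(z'_t)$,

$$\chi_t^j(z,z'):=\frac{f_{\theta^j}(z_{t-1},z'_t)f_{\theta^j}(z'_{t-1},z_t)}{f_{\theta^j}(z_{t-1},z_t)f_{\theta^j}(z'_{t-1},z'_t)}\ge e^{-\bar V_{t-1}-\bar V_t}.$$

Moreover, $\mathbb E^j\exp\{a_1\sum_{t\in I}V_t(z_t)\}\le e^{a_2|I|}$ for every interval $I\subset\{1,\dots,T\}$.

**(A2)** There are numbers $\bar\Delta_t$ and functions $D_t\ge0$, with $D_0=0$, such that

$$|\Delta_t(x,x')-\bar\Delta_t|\le D_{t-1}(x)+D_t(x').$$

For $p\ge1$ define

$$d_t=\max_j\big\{\mathbb E^jD_t(z_t)^{4p}\big\}^{1/(4p)},\qquad J=T\Big(\frac1T\sum_td_t^{2p}\Big)^{1/p}.$$

The quantity $J$ measures the missing information and is typically of order $T|\theta-\vartheta|^2$.

Finally, let $\beta_{t,\theta}(x)=p_\theta(z_t=x\mid y_{1:T})/p_\theta(z_t=x\mid y_{1:t-1})$ be the ratio of the smoothing density to the predictive density, and put

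$$\omega_M=\max_j\inf_{R>0}\Big\{\frac RM+\frac1T\sum_t\mathbb E^j\,\mathbb I\{\beta_{t,\theta^j}(z_t)>R\}\Big\}.$$

This tends to zero as $M\to\infty$, uniformly in $T$, as soon as these ratios are tight on average over $t$.

**Theorem 1.** *Let $T\ge1$ and $M\ge2$.*

*(a) Under (S), $\varepsilon(\theta,\vartheta)\le C|\theta-\vartheta|\sqrt{T/M}$, where $C$ depends only on the constants in (S).*

*(b) Under (A1) and (A2), for all $p>1$ and $s>0$,*

$$\int\varepsilon^2\,\mathrm d\lambda\le C\Big\{J\,(e^{2s}\omega_M)^{1-1/p}+\frac{J^p}{(Ts^2)^{p-1}}\Big\},$$

*where $C$ depends only on $a_1,a_2,p$.*

If $J$ is bounded and $\omega_M\to0$, letting $s$ grow slowly makes the bound in (b) tend to zero uniformly in $T$.

**Remark 1.** The proof, in Appendix A, reveals the cloud one time step at a time. At each step the current state is hidden among $M-1$ others, an effect akin to privacy amplification by shuffling (Erlingsson et al., 2019). The difficulty is to prevent information from accumulating through the interacting particles. Given the cloud so far, we draw one path under each hypothesis and swap a random segment between them. The swap adapts the cluster constructions of Swendsen and Wang (1987) and Sheffield (2005); Douc et al. (2009) use pairs of paths to prove forgetting of the exact filter. Its use here rests on one observation: under a suitable weighting of the cloud, the law of each path is dominated by an *exact* smoothing distribution, whatever the value of $M$.

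## 3 Comparison with the marginal algorithm

### 3.1 Trajectories and convergence to equilibrium

Let $(\theta_n,z^{(n)})$ be generated by Algorithm 1. Let $(\theta_n^*)$ be the marginal chain, with the same initial law for the parameter, and given its path draw $z^{*(n)}\sim\pi_{\theta_n^*}$. Define

$$e_n=\big\|\mathrm{Law}(\theta_{0:n},z^{(n)})-\mathrm{Law}(\theta^*_{0:n},z^{*(n)})\big\|.$$

Thus $e_0$ is the error made in drawing the initial path from $\pi_{\theta_0}$.

**Theorem 2.** *For any model, proposal and initial distribution,*

$$e_n\le e_0+2\sum_{i=1}^n\mathbb E\,\varepsilon(\theta_{i-1}^*,\theta_i^*).$$

Suppose that $P$ is within $\delta$ of equilibrium after $n$ steps. Since the distance to equilibrium never increases, Algorithm 1 is within $\delta+e_n$ of the joint posterior at all times from $n$ onwards.

### 3.2 Spectral gap and asymptotic variance

For a reversible kernel $\Pi$, let $\mathcal E_\Pi(F)=\langle F,(I-\Pi)F\rangle$ be the Dirichlet form and $\mathrm{Gap}(\Pi)=\inf_F\mathcal E_\Pi(F)/\mathrm{var}(F)$ the right spectral gap. Let $\mathrm{var}(F,\Pi)$ be the asymptotic variance of ergodic averages. Write $K_\theta$ for the cSMC kernel with backward sampling at fixed $\theta$.

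**Theorem 3.** *Suppose that $\mathrm{Gap}(K_\theta)\ge\gamma$ for all $\theta$, where $\gamma\in(0,1]$. Suppose also that $\varepsilon(\theta,\vartheta)\le\gamma\delta/9$ for almost every proposed pair, where $\delta<1$. Then*

$$\min\{(1-\delta)\mathrm{Gap}(P),\gamma/4\}\le\mathrm{Gap}(\mathring P^M)\le\mathrm{Gap}(P),$$

*and for every square integrable function $G$ of $\theta$,*

$$\mathrm{var}(G,P)\le\mathrm{var}(G,\mathring P^M)\le\frac{\mathrm{var}(G,P)+\delta\,\mathrm{var}_\pi(G)}{1-\delta}.$$

The relative loss does not depend on how slowly $P$ mixes. Theorems 2 and 3 are proved in Appendix B.

Karjalainen et al. (2023, Theorem 1 and Proposition 2) show the following under the bounds on $f_\theta$ and $g_\theta$ in (S). There is $M_0$, depending only on those bounds, such that for all $M\ge M_0$, all $T$ and all $z$,

$$\|K_\theta^k(z,\cdot)-\pi_\theta\|\le T2^{-k},\qquad\mathrm{Gap}(K_\theta)\ge1/2.$$

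Combining this with Theorems 1(a), 2 and 3 gives the next result.

**Corollary 1.** *Assume (S). There are $C$ and $M_0$, depending only on the constants in (S), with the following property. Take any $T$, any prior, any proposal of range $h/\sqrt T$, and any $M\ge M_0$ such that $\delta:=Ch/\sqrt M\le1/2$. Then*

$$\mathrm{Gap}(\mathring P^M)\ge\min\{(1-\delta)\mathrm{Gap}(P),1/8\},$$

$$\mathrm{var}(G,\mathring P^M)\le(1+2\delta)\,\mathrm{var}(G,P)+2\delta\,\mathrm{var}_\pi(G).$$

*From any initial state, after $k$ preliminary steps of $K_{\theta_0}$, one has $e_n\le T2^{-k}+n\delta$.*

### 3.3 Examples without strong mixing

In both examples the constants may depend on $h$ and on the bounds imposed on the model. The proofs are in Appendix C.

**Example 2 (Non-linear autoregressions).** Let $\mathsf Z=\mathbb R^m$, $Z_0=0$ and

$$Z_t=\phi_\theta(Z_{t-1})+\Sigma_\theta^{1/2}\epsilon_t,$$

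with independent standard normal $\epsilon_t$. The coefficients may depend on $t$. Assume the following, uniformly in $t,\theta,\vartheta$.

- $|\phi_\theta(x)|\le\varrho|x|+L$ with $\varrho<1$, and $|\phi_\theta(x)-\phi_\vartheta(x)|\le L|\theta-\vartheta|(1+|x|)$.
- $\Sigma_\theta$ is $L$-Lipschitz in $\theta$, with eigenvalues in $[1/L,L]$.
- $|\log g_\theta-\log g_\vartheta|\le|\theta-\vartheta|\,\Gamma$ for a function $\Gamma$ with $\mathbb E_\theta\Gamma(Z_t,Y_t)^8\le L$.
- $\mathbb E_\theta\{g_\theta(Z_t,Y_t)/\bar g(Y_t)\}^{c_0}\le L$ for some probability density $\bar g$ and some $c_0>0$.

Here $\mathbb E_\theta$ is expectation under the model. These conditions allow multimodal smoothing distributions. They hold for the univariate benchmark model of Gordon et al. (1993), with unknown variances in a compact subset of $(0,\infty)^2$.

**Corollary 2.** *In Example 2, let the prior be proper and draw $y$ from the prior predictive distribution. Let $q$, which may depend on $y$, have range $h/\sqrt T$. Suppose that the density of $\theta_0$ is at most $C_0$ times the posterior density. Then for all $T$, $M$ and $n$,*

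$$\mathbb E_y\,e_n\le\mathbb E_y\,e_0+CC_0\,n\Big(M^{-c}+\frac1{\sqrt T\log M}\Big).$$

The next example allows arbitrary data and an arbitrary initial parameter.

**Example 3 (Log-concave observations).** Let $Z_t$ be the stationary autoregression of Example 1. Let $\mu,\phi,\sigma$ be bounded Lipschitz functions of $\theta$, with $\sup|\phi|<1$ and $\inf\sigma>0$. Let $x\mapsto\log g_\theta(x,y_t)$ be concave and continuously differentiable. Suppose there are numbers $\xi_t\ge1$ such that, for all $\theta,\vartheta,x$,

$$\sup_{x'} g_\theta(x',y_t)\le e^{\xi_t^2}\int\mathcal N(x';0,1)g_\theta(x',y_t)\,\mathrm dx',$$

$$|\partial_x\log g_\theta(x,y_t)-\partial_x\log g_\vartheta(x,y_t)|\le L|\theta-\vartheta|(\xi_t+|x|).$$

**Corollary 3.** *In Example 3, let $q$ have range $h/\sqrt T$. There is a sequence $\delta_M\to0$ such that*

$$e_n\le e_0+n\delta_M$$

*for all $T$ and $n$, all initial distributions, and all data with $T^{-1}\sum_t\xi_t^4\le L$. If also $T^{-1}\sum_te^{c_0\xi_t^2}\le L$ for some $c_0>0$, then $\delta_M$ may be replaced by $C\{M^{-c}+(\sqrt T\log M)^{-1}\}$.*

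**Example 4 (Example 1, ctd).** For stochastic volatility, $g(\cdot,y)$ is log-concave with maximum $c/|y|$ at $x^*=\log y^2$. Integrating over $[0,1]$ when $|y|\le1$, and over $[x^*,x^*+1]$ otherwise, shows that we may take

$$\xi_t^2=C\{1+\log_+(1/|y_t|)+\log_+^2|y_t|\}.$$

By the ergodic theorem, the first condition of Corollary 3 holds almost surely, with a finite data-dependent $L$, for any stationary ergodic data with $\mathbb E\log^4|Y_t|<\infty$. The model need not be correct. The second condition holds almost surely for data from the model.

The linear Gaussian model in the experiments of Andrieu et al. (2021) is also covered, for $\theta$ in a bounded set, with $\xi_t=C(1+|y_t|)$.

**Remark 2.** Since $\varepsilon\le1$, the trajectory bounds extend to unbounded proposals such as Gaussian random walks. One adds $2n\sup_\theta q(\theta,\{|\vartheta-\theta|>h/\sqrt T\})$.

## 4 How many particles and paths are needed

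To reduce cost, Andrieu et al. (2021, Section 4.2.3) also introduce a subsampled algorithm, MHAAR-S. We take it with the same choice of $\zeta$ as above. Its forward move draws $N$ paths $u^1,\dots,u^N$ by backward sampling and accepts with probability

$$\min\Big\{1,\ r(\theta,\vartheta)\frac1N\sum_{i=1}^N\frac{\pi_\vartheta(u^i)}{\pi_\theta(u^i)}\Big\}.$$

Accepted reverse moves are the time reversals of accepted forward moves (their Appendix C.3). Call this reversible kernel $\mathring P^{M,N}$.

**Theorem 4.** *Let $\Theta\subset\mathbb R$ and let the latent variables be independent, so that $\pi_\theta=\bigotimes_t\pi_{t,\theta}$. Assume that*

$$\sum_t\|\pi_{t,\theta}-\pi_{t,\vartheta}\|\ge\kappa T|\theta-\vartheta|\qquad\text{for all }\theta,\vartheta,$$

*and that $\mathcal I:=T\,\mathrm{var}_\pi(\theta)\in(0,\infty)$.*

*(a) For every proposal $q$ and all $M,N$,*

$$\mathrm{Gap}(\mathring P^M)\le\frac{M}{\kappa^2\mathcal I},\qquad\mathrm{Gap}(\mathring P^{M,N})\le\frac{1+\log N}{\kappa^2\mathcal I}.$$

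*(b) Assume also that (S) holds, that $\Theta$ is a bounded interval, and that $\pi(\theta)$ is within a fixed factor of the uniform density. Then for $M\ge M_0$,*

$$c\min\{1,M/\mathcal I\}\le\sup_q\mathrm{Gap}(\mathring P^M)\le C\min\{1,M/\mathcal I\}.$$

The proof is in Appendix D. In regular models, $\mathcal I$ is of the order of the ratio of missing to observed information. In the setting of (b), a gap of order one is attainable exactly when $M$ is at least of order $\mathcal I$. With subsampling it requires $N$ exponential in $\mathcal I$, however large $M$ is.

**Example 5.** On $\{-1,1\}$ take $f_\theta(x)=(1+\theta x)/2$ and $g(x,y)=(1+axy)/2$, with $|\theta|\le1/2$ and $0<a\le1/2$. The mean of $\pi_{t,\theta}$ is $(\theta+ay_t)/(1+\theta ay_t)$, so we may take $\kappa=6/25$. Put a flat prior on an interval of length $1/(a\sqrt T)$ around an interior maximum of the likelihood. The log-likelihood has second derivative $\mathcal O(a^2T)$, so (b) applies with $\mathcal I\asymp a^{-2}$.

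The experiments of Andrieu et al. (2021, Tables 3 and 4), on a model with dependent states, show the same pattern. With refreshment, raising $M$ from 5 to 50 divides the autocorrelation time by about 12. Raising $N$ from 10 to 60 divides it by less than 1.5.

## 5 Discussion

Averaging over all particle paths combines the linear cost in $T$ of particle Gibbs with the behaviour of the marginal algorithm. The required number of particles is governed by the missing information across a proposed step, and does not grow with the length of the data record.

The results have three limitations. First, our uniform statements on gaps and asymptotic variances use strong mixing, to bound $\mathrm{Gap}(K_\theta)$. For unbounded models we control trajectories, and we have not analysed the one-off cost of making $e_0$ small. Second, the constants are not optimised and may grow rapidly with the dimension of the state. Third, the linear gain in Theorem 4 is counted in iterations, so turning it into a gain in running time requires processing the particles in parallel.

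## A Proofs for Section 2

The assumptions are symmetric in $\theta$ and $\vartheta$, so it suffices to bound $\varepsilon_0:=\|\Psi_{\theta|\theta}-\Psi_{\vartheta|\theta}\|$. We write $\nu_t=\nu_{t,\theta}$.

### A.1 Hiding one state among $M$ particles

**Lemma 1.** *Let $\mu$ and $\nu>0$ be probability densities and $w=\mu/\nu$. Put $X\sim\mu$ in a uniformly chosen position of a vector $v$ of length $M$, whose other entries are independent draws from $\nu$. For bounded $\varphi$,*

$$\mathrm{var}\big(\mathbb E[\varphi(X)\mid v]\big)\le\frac12\iint\mu(x)\mu(x')\{\varphi(x)-\varphi(x')\}^2\min\Big\{1,\frac{w(x)+w(x')}M\Big\}\,\mathrm dx\,\mathrm dx'.$$

*Proof.* Given $v$, the position of $X$ is $i$ with probability proportional to $w(v^i)$. Let $X'$ be a conditionally independent copy of $X$. The left side equals $\mathrm{var}\,\varphi(X)-\frac12\mathbb E\{\varphi(X)-\varphi(X')\}^2$.

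With $U_3,\dots,U_M$ independent draws from $\nu$,

$$\mathbb E\{\varphi(X)-\varphi(X')\}^2=\iint\mu(x)\mu(x')\{\varphi(x)-\varphi(x')\}^2\,\mathbb E\frac{M-1}{w(x)+w(x')+\sum_{i\ge3}w(U_i)}\,\mathrm dx\,\mathrm dx'.$$

Put $u=w(x)+w(x')$. As in Andrieu et al. (2018), Jensen's inequality bounds the inner expectation below by $(M-1)/(u+M-2)$. Finally,

$$1-\frac{M-1}{u+M-2}=\frac{u-1}{u+M-2}\le\min\{1,u/M\},$$

because $u^2-2u+M\ge0$. ∎

### A.2 Swapping segments of two paths

Fix $(y,\theta,\vartheta)$. Let $B$ be uniform on $\{0,1\}$, draw $z\sim\pi_{\theta^B}$, and run $\mathrm{cSMC}(M,\theta,z)$. Unadorned $\mathbb P$ and $\mathbb E$ refer to this experiment. Let $\mathcal F_t=\sigma(v_{1:t})$ and $\rho_t=\mathbb P(B=1\mid\mathcal F_t)$.

Fix $t$. The calculation giving (1), stopped at time $t-1$, shows that given $\mathcal F_{t-1}$ and $B=j$ the path has law

$$Q^j(\mathrm dz)\propto\pi_{\theta^j}(z)\prod_{u=1}^Tn_u(\mathrm dz_u).$$

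Here $n_u=\sum_i\delta_{v_u^i}/\nu_u(v_u^i)$ for $u<t$, and $n_u$ is the dominating measure on $\mathsf Z$ for $u\ge t$. These measures do not depend on $j$. Hence $Q^1\propto e^{\Delta}Q^0$, where $\Delta(z)=\sum_u\Delta_u(z_{u-1},z_u)$.

Let $\mu^j$ be the density of $z_t$ under $Q^j$, and set

$$A(x,x')=\mu^0(x)\mu^1(x'),\qquad A^\tau(x,x')=A(x',x),\qquad S_t=\frac{A-A^\tau}{A+A^\tau}.$$

Draw $(z,z')\sim Q^0\otimes Q^1$. Then, independently for $u=2,\dots,T$, *cut* the edge $\{u-1,u\}$ with probability $\min\{1,\chi_u^0(z,z')\}$. Let $\mathbb M_t$ be the joint law of the two paths and the cuts. Under this law, functions of $(x,x')$ are evaluated at $(z_t,z'_t)$.

Let $I$ be the largest interval containing $t$ with no cut edge inside it. Let $\tau$ be the involution that exchanges $z_u$ and $z'_u$ for $u\in I$ and keeps the cuts. Writing $z''$ for the second path after the exchange, put

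$$\Xi_t=\Delta(z'')-\Delta(z').$$

**Lemma 2.** *For $p\ge1$ and $s>0$,*

$$\mathbb M_t|S_t|^{2p}\le\mathbb M_t|\Xi_t|^{2p},\qquad\mu^1\big(\mu^1>4e^s\mu^0\big)\le4\,\mathbb M_t(|\Xi_t|>s).$$

*Proof.* Suppose first that both paths are drawn from $Q^0$. For a given edge, let $F_\times$ and $F$ be the numerator and denominator of $\chi_u^0$. In the joint density of paths and cuts, this edge contributes $\min\{F,F_\times\}$ if it is cut and $(F-F_\times)_+$ otherwise.

Exchanging both endpoints preserves $F$ and $F_\times$. Exchanging one endpoint interchanges them, and $\tau$ does this only at cut edges. All other factors, and the reference measures, are symmetric site by site. The joint law is therefore $\tau$-invariant.

The law $\mathbb M_t$ is this invariant law tilted by $e^{\Delta(z')}$. Its image under $\tau$ is thus $\mathbb M_t^\tau=e^{\Xi_t}\mathbb M_t$. The pair $(z_t,z'_t)$ has density $A$ under $\mathbb M_t$ and $A^\tau$ under $\mathbb M_t^\tau$.

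Consequently, under $(\mathbb M_t+\mathbb M_t^\tau)/2$, the variable $S_t$ is the conditional expectation of $-\tanh(\Xi_t/2)$ given $(z_t,z'_t)$. Both $|S_t|$ and $|\Xi_t|$ are $\tau$-invariant, so Jensen's inequality gives the first claim.

For the second, let

$$E=\{(x,x'):\mu^1(x)\le2\mu^0(x),\ \mu^1(x')>4e^s\mu^0(x')\}.$$

Markov's inequality gives $A(E)\ge\frac12\mu^1(\mu^1>4e^s\mu^0)$. On $E$ we have $A^\tau\le e^{-s}A/2$, so

$$A(E)\le\mathbb M_t(\Xi_t<-s)+e^sA^\tau(E)\le\mathbb M_t(|\Xi_t|>s)+A(E)/2.$$

Rearranging proves the claim. ∎

Now average over the cloud and the triple, by defining

$$\mathbb Q_t(\cdot)=\int\mathbb E\big[2\rho_{t-1}(1-\rho_{t-1})\,\mathbb M_t(\cdot)\big]\,\mathrm d\lambda.$$

This measure has mass at most one. On $\mathcal F_{t-1}$, the laws given $B=0$ and $B=1$ have densities $2(1-\rho_{t-1})$ and $2\rho_{t-1}$ with respect to $\mathbb P$. Therefore, for $\varphi\ge0$,

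$$\begin{aligned}\mathbb Q_t\,\varphi(v_{1:t-1},z)&\le\int\mathbb E[\varphi(v_{1:t-1},z)\mid B=0]\,\mathrm d\lambda,\\ \mathbb Q_t\,\varphi(v_{1:t-1},z')&\le\int\mathbb E[\varphi(v_{1:t-1},z)\mid B=1]\,\mathrm d\lambda.\end{aligned}\tag{2}$$

In particular, moments of $z$ are bounded by those under $\mathbb E^0$, and moments of $z'$ by those under $\mathbb E^1$.

**Lemma 3.** *Under (A1) and (A2), for $p\ge1$,*

$$\sum_t\mathbb Q_t|\Xi_t|^{2p}\le C\sum_td_t^{2p},$$

*where $C$ depends only on $a_1,a_2,p$.*

*Proof.* Fix $n\ge1$ consecutive edges. They span an interval $I'$ of at most $2n$ sites. Put $L_0=(2a_2+1)/a_1$. By (A1), (2) and Markov's inequality, each of $\sum_{I'}V_u(z_u)$ and $\sum_{I'}V_u(z'_u)$ exceeds $L_0n$ on a set of $\mathbb Q_t$-measure at most $e^{-n}$.

Outside these two sets, the sum of $\bar V_{u-1}+\bar V_u$ over the $n$ edges is at most $4L_0n$. By convexity, the conditional probability that none of the edges is cut is then at most

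$$\exp\Big(-\sum_ue^{-\bar V_{u-1}-\bar V_u}\Big)\le\exp(-ne^{-4L_0}).$$

So the event that none is cut has $\mathbb Q_t$-measure at most $3e^{-cn}$.

Let $E_u=\{\mathrm{dist}(u,I)\le1\}$. This event requires at least $|u-t|-1$ specified consecutive edges to be uncut, so $\mathbb Q_t(E_u)\le Ce^{-c|u-t|}$.

The exchange alters only those terms of $\Delta$ that involve a site of $I$, and each site occurs in at most two terms. By (A2),

$$|\Xi_t|\le4\sum_u\{D_u(z_u)+D_u(z'_u)\}\,\mathbb I_{E_u}.$$

The inequalities of Minkowski and Hölder, with (2), give

$$\|\Xi_t\|_{L^{2p}(\mathbb Q_t)}\le C\sum_ud_u\,e^{-c|u-t|/(4p)}.$$

Young's convolution inequality completes the proof. ∎

### A.3 The importance weights

Put $\mu=(1-\rho_{t-1})\mu^0+\rho_{t-1}\mu^1$ and $w=\mu/\nu_t$, and define

$$\mathsf m_t(x,x')=\min\{1,(w(x)+w(x'))/M\}.$$

**Lemma 4.** *For $s>0$,*

$$\frac1T\sum_t\mathbb Q_t\mathsf m_t\le\frac8T\sum_t\mathbb Q_t(|\Xi_t|>s)+32e^{2s}\omega_M.$$

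*Proof.* We first treat $w^0=\mu^0/\nu_t$, using the change of measure of Andrieu et al. (2010). Let $\hat\ell_{t-1}=\prod_{u<t}M^{-1}\sum_ig_\theta(v_u^i,y_u)$. Induction on $t$, using the definition of $\nu_t$, gives

$$M^{-(t-1)}\sum_{k_{1:t-1}}\Big[\prod_{u<t}\frac{f_\theta(v_{u-1}^{k_{u-1}},v_u^{k_u})g_\theta(v_u^{k_u},y_u)}{\nu_u(v_u^{k_u})}\Big]f_\theta(v_{t-1}^{k_{t-1}},x)=\hat\ell_{t-1}\nu_t(x).$$

By Bayes' rule, $\beta(x):=\beta_{t,\theta}(x)=p_\theta(y_{t:T}\mid z_t=x)/p_\theta(y_{t:T}\mid y_{1:t-1})$. Hence, given $B=0$, the pair $(v_{1:t-1},z_t)$ has density $\Psi'(v_{1:t-1})\nu_t(x)\beta(x)$, where

$$\Psi'(v_{1:t-1})=\frac{\hat\ell_{t-1}}{p_\theta(y_{1:t-1})}\prod_{u<t}\prod_i\nu_u(v_u^i).$$

The same calculation with $y_{t:T}$ deleted shows that $\Psi'$ is a probability density. It follows that $w^0=\beta/\nu_t(\beta)$ and $\mathbb E[1/\nu_t(\beta)\mid B=0]=1$. For every $R>0$, therefore,

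$$\mathbb E\big[\min\{1,w^0(z_t)/M\}\mid B=0\big]\le R/M+\pi_\theta(\beta(z_t)>R).\tag{3}$$

Now let $K=4e^s$. On $\{\mu^1\le K\mu^0\}$ we have $w\le Kw^0$ and $\mu^0+\mu^1\le2K\mu^0$. On the complement, $\mu^0+\mu^1\le2\mu^1$. Thus

$$\mathbb M_t\mathsf m_t\le(\mu^0+\mu^1)\big(\min\{1,w/M\}\big)\le2\mu^1(\mu^1>K\mu^0)+2K^2\mu^0\big(\min\{1,w^0/M\}\big).$$

Bound the first term by Lemma 2. Integrate the second using (2) and (3), average over $t$, and optimise over $R$. ∎

### A.4 Proof of Theorem 1

Bayes' rule gives $\varepsilon_0=\mathbb E|2\rho_T-1|$. Since $(\rho_t)$ is a martingale started at $1/2$,

$$\varepsilon_0^2\le4\sum_t\mathbb E(\rho_t-\rho_{t-1})^2.$$

Condition on $\mathcal F_{t-1}$ and write $\rho=\rho_{t-1}$. Then $z_t$ has density $\mu$, and given $z_t$ the vector $v_t$ is independent of $B$. Hence $\rho_t=\mathbb E[\varphi(z_t)\mid\mathcal F_t]$ with $\varphi=\rho\mu^1/\mu$. Direct calculation gives

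$$\varphi(x')-\varphi(x)=\frac{\rho(1-\rho)(A-A^\tau)(x,x')}{\mu(x)\mu(x')},\qquad\mu(x)\mu(x')\ge\rho(1-\rho)(A+A^\tau)(x,x').$$

By Lemma 1 and the symmetry of $S_t^2\mathsf m_t$,

$$\mathbb E[(\rho_t-\rho)^2\mid\mathcal F_{t-1}]\le\frac{\rho(1-\rho)}2\iint(A+A^\tau)S_t^2\mathsf m_t=\rho(1-\rho)\,\mathbb M_t(S_t^2\mathsf m_t).$$

Consequently,

$$\int\varepsilon_0^2\,\mathrm d\lambda\le2\sum_t\mathbb Q_t(S_t^2\mathsf m_t).\tag{4}$$

*Part (b).* Since $0\le\mathsf m_t\le1$, Hölder's inequality and Lemmas 2 and 3 bound (4) by

$$C\Big(\sum_td_t^{2p}\Big)^{1/p}\Big(\sum_t\mathbb Q_t\mathsf m_t\Big)^{1-1/p}=CJ\Big(\frac1T\sum_t\mathbb Q_t\mathsf m_t\Big)^{1-1/p}.$$

By Lemmas 3 and 4 and Markov's inequality, the last average is at most $C\{(J/(Ts^2))^p+e^{2s}\omega_M\}$. This proves (b).

*Part (a).* Take $\lambda$ to be a point mass. Conditions (A1) and (A2) hold with $V_t=\log(f_+/f_-)$ and $D_t=L|\theta-\vartheta|$ for $t\ge1$.

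The function $x\mapsto p_{\theta^j}(y_{t:T}\mid z_t=x)$ varies by a factor of at most $f_+g_+/(f_-g_-)$. Therefore $\pi_{\theta^j}(z_t\mid z_{t-1})\le f_+^2g_+/(f_-g_-)$. The density $\mu$ is a mixture of these transition densities, because $v_{1:t-1}$ depends on the path only through $z_{1:t-1}$.

As $\nu_t\ge f_-$, we obtain $\mathsf m_t\le C/M$. Now (4) and Lemmas 2 and 3 with $p=1$ give $\varepsilon_0^2\le CT|\theta-\vartheta|^2/M$. ∎

## B Proofs for the theorems in Section 3

For fixed $\theta,\vartheta,\zeta$, write $\Psi^j=\Psi_{\theta^j|\zeta}$, and let $b^j(\mathrm dz\mid\mathbf v)$ be the law of $v^{\mathbf k}$ under $b_{\theta^j|\zeta}$. By (1), $\int\Psi^j(\mathrm d\mathbf v)b^j(\cdot\mid\mathbf v)=\pi_{\theta^j}$.

Put $W=\Psi^1/\Psi^0$ and let $a=\min\{1,rW\}$ be the acceptance probability. Let $\Psi_\wedge=\min\{\Psi^0,\Psi^1\}$, which has mass at least $1-\varepsilon$. We use the elementary bounds

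$$a\Psi^0\ge\alpha\Psi_\wedge,\qquad(a-\alpha)_+\le\alpha(W-1)_+.\tag{5}$$

### B.1 Proof of Theorem 2

Consider one step from $\theta$ with $z\sim\pi_\theta$, and condition on $\vartheta$ and $\zeta$. Given $\mathbf v$, the accept/reject decision is independent of $z$. The output path has sub-probability law $\int a\,b^1\,\mathrm d\Psi^0$ on acceptance and $\int(1-a)b^0\,\mathrm d\Psi^0$ on rejection, whether or not it is refreshed. For the marginal algorithm the corresponding measures are $\alpha\pi_\vartheta$ and $(1-\alpha)\pi_\theta$.

By (5), both acceptance measures dominate $\alpha\int b^1\,\mathrm d\Psi_\wedge$, which has mass at least $\alpha(1-\varepsilon)$. Both rejection measures dominate $\int\min\{1-a,1-\alpha\}b^0\,\mathrm d\Psi^0$, which has mass at least $1-\alpha-\alpha\varepsilon$. The two outputs are therefore within $2\alpha\varepsilon$ in total variation.

Apply one step of Algorithm 1 to $(\theta^*_{0:n-1},z^{*(n-1)})$ and use the triangle inequality. Markov kernels contract total variation and $\varepsilon(\theta,\theta)=0$, so

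$$e_n\le e_{n-1}+2\,\mathbb E\int q(\theta_{n-1}^*,\mathrm d\vartheta)(\alpha\varepsilon)(\theta_{n-1}^*,\vartheta)=e_{n-1}+2\,\mathbb E\,\varepsilon(\theta_{n-1}^*,\theta_n^*).\qquad∎$$

### B.2 Proof of Theorem 3

Write $F\in L^2(\pi)$ as $F(\theta,z)=G(\theta)+H_\theta(z)$ with $\pi_\theta(H_\theta)=0$. Let $\|H_\theta\|_2$ be the norm in $L^2(\pi_\theta)$ and $\|H\|_2^2=\int\|H_\theta\|_2^2\,\pi(\mathrm d\theta)$.

Accepted forward and reverse moves contribute equally to the Dirichlet form. Taking $\zeta=\theta$, we obtain

$$\mathcal E_{\mathring P^M}(F)=\frac12\int\pi(\mathrm d\theta)q(\theta,\mathrm d\vartheta)\Psi^0(\mathrm d\mathbf v)\Big[a\iint\{F(\theta,z)-F(\vartheta,z')\}^2b^0(\mathrm dz)b^1(\mathrm dz')+(1-a)\,\mathrm{var}_{b^0}(H_\theta)\Big].\tag{6}$$

Put $x=G(\theta)-G(\vartheta)$ and $u^j(\mathbf v)=b^j(H_{\theta^j}\mid\mathbf v)$. The inner double integral is at least $\mathrm{var}_{b^0}(H_\theta)+(x+u^0-u^1)^2$. Moreover,

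$$\int\mathrm{var}_{b^0}(H_\theta)\,\mathrm d\Psi^0=\mathcal E_{K_\theta}(H_\theta)\ge\gamma\|H_\theta\|_2^2.$$

By (5), therefore,

$$\mathcal E_{\mathring P^M}(F)\ge\frac\gamma2\|H\|_2^2+\frac12\int\pi(\mathrm d\theta)q(\theta,\mathrm d\vartheta)\,\alpha\int(x+u^0-u^1)^2\,\mathrm d\Psi_\wedge.$$

Since $\Psi^j(u^j)=0$, the Cauchy–Schwarz inequality gives

$$|\Psi_\wedge(u^j)|=|(\Psi^j-\Psi_\wedge)(u^j)|\le\sqrt\varepsilon\,\|H_{\theta^j}\|_2.$$

The innermost integral is thus at least

$$(1-\varepsilon)x^2-2\sqrt\varepsilon|x|\big(\|H_\theta\|_2+\|H_\vartheta\|_2\big)\ge\Big(1-\frac{9\varepsilon}\gamma\Big)x^2-\frac\gamma4\big(\|H_\theta\|_2^2+\|H_\vartheta\|_2^2\big).$$

The measure $\pi(\mathrm d\theta)q(\theta,\mathrm d\vartheta)\alpha(\theta,\vartheta)$ is symmetric, with marginals at most $\pi$. Hence

$$\mathcal E_{\mathring P^M}(F)\ge(1-\delta)\mathcal E_P(G)+\frac\gamma4\|H\|_2^2.\tag{7}$$

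Conversely, Jensen's inequality gives $\Psi^0(a)\le\alpha$, so $\mathcal E_{\mathring P^M}(G)\le\mathcal E_P(G)$ by (6). Since $\mathrm{var}_\pi(F)=\mathrm{var}_\pi(G)+\|H\|_2^2$, both bounds on the gap follow.

For a centred function $G_0$ and a reversible kernel $\Pi$, the spectral theorem gives the standard formula

$$\mathrm{var}(G_0,\Pi)+\mathrm{var}_\pi(G_0)=2\sup_F\{2\langle G_0,F\rangle-\mathcal E_\Pi(F)\}.$$

If $G_0$ depends only on $\theta$, then $\langle G_0,F\rangle=\langle G_0,G\rangle$. By (7), the supremum for $\mathring P^M$ is at most $(1-\delta)^{-1}$ times that for $P$. Restricting to $H=0$ shows that it is at least that for $P$. ∎

## C Proofs for the examples in Section 3.3

We apply Theorem 1(b) with $p=2$. When $J\le C$ it reads

$$\int\varepsilon^2\,\mathrm d\lambda\le C\{e^s\sqrt{\omega_M}+1/(Ts^2)\}.\tag{8}$$

If $\omega_M\le CM^{-c}$, taking $s$ to be a small multiple of $\log M$ bounds (8) by $C\{M^{-c}+1/(T\log^2M)\}$.

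### C.1 Proof of Corollary 2

Let $\lambda$ be the measure $\eta(\mathrm d\theta)\ell_\theta(y)\,\mathrm dy\,q(\theta,\mathrm d\vartheta)\alpha(\theta,\vartheta)$. It is symmetric in $(\theta,\vartheta)$. Hence, for both values of $j$, the measure of $(\theta^j,z,y)$ under $\mathbb E^j$ is dominated by the joint law of parameter, path and data under the model. It suffices to check moment bounds under $\mathbb E_\theta$, uniformly in $\theta$.

*Conditions (A1) and (A2).* Omitting the parameter,

$$\log\chi_t=-\{\phi(z_{t-1})-\phi(z'_{t-1})\}^\top\Sigma^{-1}(z_t-z'_t),$$

so we may take $V_t(x)=C(1+|x|^2)$. The bound on the drift gives $|Z_t|^2\le C\sum_{u\le t}\varrho^{t-u}(1+|\epsilon_u|^2)$. Thus

$$\sum_{t\in I}V_t(Z_t)\le\sum_uc_u(1+|\epsilon_u|^2),\qquad0\le c_u\le C,\qquad\sum_uc_u\le C|I|.$$

Independence of the $\epsilon_u$ gives (A1) for small $a_1$. Condition (A2) holds with $D_t(x)=ChT^{-1/2}\{1+|x|^2+\Gamma(x,y_t)\}$, so $J\le Ch^2$.

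*The quantity $\omega_M$.* Extend the latent chain by one step, and let $n$ be the standard normal density. Bayes' rule gives

$$\beta_{t,\theta}(z_t)=\frac{p_\theta(z_t\mid y)}{p_\theta(z_t\mid y,z_{t+1})}\cdot\frac{\bar g(y_t)n(z_{t+1})}{p_\theta(y_t,z_{t+1}\mid y_{1:t-1})}\cdot\frac{g_\theta(z_t,y_t)}{\bar g(y_t)}\cdot\frac{f_\theta(z_t,z_{t+1})}{n(z_{t+1})}.$$

The first two factors have mean one under the model. The third has a bounded moment of positive order by assumption. So does the fourth, since it is at most $Ce^{|z_{t+1}|^2/2}$. Hence $\mathbb P_\theta(\beta_{t,\theta}(Z_t)>R)\le CR^{-c}$, and $R=\sqrt M$ gives $\omega_M\le CM^{-c}$.

*Conclusion.* The law of each $\theta_i^*$ is at most $C_0\pi$. Theorem 2 therefore gives

$$\mathbb E_ye_n\le\mathbb E_ye_0+2C_0n\int\varepsilon\,\mathrm d\lambda.$$

Apply the Cauchy–Schwarz inequality and (8). ∎

### C.2 Proof of Corollary 3

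Take $\lambda$ to be a point mass with $|\theta-\vartheta|\le h/\sqrt T$. Put $U_t=\log\{\sup g_\theta(\cdot,y_t)/g_\theta(\cdot,y_t)\}\ge0$. Then $\pi_\theta\propto e^{-\mathcal H_\theta}$, where

$$\mathcal H_\theta(z)=\tfrac12(z-\mu\mathbf 1)^\top\Omega(z-\mu\mathbf 1)+\sum_tU_t(z_t).$$

The precision matrix $\Omega$ of the autoregression is tridiagonal. It satisfies $c\le\Omega_{tt}\le C$ and $\sum_{u\ne t}|\Omega_{tu}|\le\varrho\,\Omega_{tt}$ for a fixed $\varrho\in(0,1)$.

Define $\bar\xi_t=\sum_u\varrho^{|t-u|}\xi_u$. Then $\bar\xi_{t\pm1}\le\bar\xi_t/\varrho$ and, by Young's inequality, $\sum_t\bar\xi_t^4\le CT$.

*Step 1: the mode.* Let $\hat z=\hat z(\theta)$ minimise $\mathcal H_\theta$. By convexity of the $U_t$, we have $\nabla\mathcal H_\theta(z)=(\Omega+N)(z-\hat z)$ for a non-negative diagonal matrix $N$ depending on $z$. The Neumann series about the diagonal gives $|(\Omega+N)^{-1}_{tu}|\le C\varrho^{|t-u|}$. So for every $z$,

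$$|z_t-\hat z_t|\le C\sum_u\varrho^{|t-u|}|\partial_u\mathcal H_\theta(z)|.\tag{9}$$

The definition of $\xi_t$ and the Gaussian tail bound imply

$$\int_{|x|\le3\xi_t}e^{-U_t(x)}\,\mathrm dx\ge e^{-\xi_t^2}.\tag{10}$$

In particular, $\min_x\{x^2+U_t(x)\}\le C\xi_t^2$. The minimiser $\tilde x_t$ therefore satisfies $|U_t'(\tilde x_t)|=2|\tilde x_t|\le C\xi_t$. Taking $z=\tilde x$ in (9) gives $|\hat z_t|\le C\bar\xi_t$.

The assumptions also give

$$|\nabla\Delta_t(x,x')|\le C|\theta-\vartheta|(\xi_t+|x|+|x'|).\tag{11}$$

Take $z=\hat z(\vartheta)$ in (9), where $\nabla\mathcal H_\vartheta$ vanishes. Since $\max_t\xi_t\le CT^{1/4}$, we obtain

$$\max_t|\hat z_t(\vartheta)-\hat z_t(\theta)|\le C|\theta-\vartheta|T^{1/4}\le C.\tag{12}$$

*Step 2: concentration.* Let $t$ maximise $s_t^2=\pi_\theta\{(z_t-\hat z_t)^2\}$. Integration by parts and monotonicity of $U_t'$ give

$$1=\pi_\theta\{(z_t-\hat z_t)\partial_t\mathcal H_\theta\}\ge\Omega_{tt}s_t^2-\sum_{u\ne t}|\Omega_{tu}|s_ts_u\ge(1-\varrho)\Omega_{tt}s_t^2.$$

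All the $s_u$ are therefore bounded, and the mean $\bar z$ of $\pi_\theta$ is within $C$ of $\hat z$ in every coordinate.

Diagonal dominance gives $\Omega\succeq cI$. The variance inequality of Brascamp and Lieb (1976), applied to exponential tilts of $\pi_\theta$, then yields

$$\pi_\theta\big(e^{\langle x,z-\bar z\rangle}\big)\le e^{|x|^2/(2c)}.$$

Integrate $x$ against a centred Gaussian of small variance supported on the coordinates in $I$. This gives $\pi_\theta\exp\{c\sum_{t\in I}(z_t-\hat z_t)^2\}\le e^{C|I|}$. By (12), the same bound holds under $\pi_\vartheta$ with the same centre $\hat z$.

*Step 3: conditions (A1) and (A2).* We have $\log\chi_t=-\phi\sigma^{-2}(z_{t-1}-z'_{t-1})(z_t-z'_t)$. So (A1) holds with $V_t(x)=C\{1+(x-\hat z_t)^2\}$.

By (11), condition (A2) holds with $\bar\Delta_t=\Delta_t(\hat z_{t-1},\hat z_t)$ and $D_t=C|\theta-\vartheta|\bar\xi_tV_t$. Hence $d_t\le C|\theta-\vartheta|\bar\xi_t$ and $J\le C$.

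*Step 4: the quantity $\omega_M$.* Steps 1 and 2, with horizon $t-1$, bound the second moment of the filter at time $t-1$ by $C\bar\xi_t^2$. Jensen's inequality gives

$$p_\theta(z_t\mid y_{1:t-1})\ge\exp\{-C(\bar\xi_t^2+z_t^2)\}.$$

By (10), the full conditional density satisfies

$$\pi_\theta(z_t\mid z_{-t})\le\exp\{C(\xi_t^2+z_{t-1}^2+z_{t+1}^2)\},$$

where terms with an index outside $\{1,\dots,T\}$ are omitted. The ratio $R_t=\pi_\theta(z_t)/\pi_\theta(z_t\mid z_{-t})$ has mean one under $\pi_\theta$, and

$$\log\beta_{t,\theta}(z_t)\le\log R_t+C\bar\xi_t^2+C\sum_{|u-t|\le1}(z_u-\hat z_u)^2.$$

The same argument applies to $\vartheta$. Taking $R=\sqrt M$ and using Markov's inequality, we obtain

$$\omega_M\le CM^{-c}+\frac1T\#\{t:\bar\xi_t^2>c\log M\}.$$

Under the fourth moment condition this is at most $C/\log^2M$. Then (8), with $s=\frac12\log\log(M+1)$, tends to zero uniformly in $T$ and $y$.

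Under the exponential moment condition, Jensen's inequality gives $\sum_te^{c\bar\xi_t^2}\le CT$ for small $c$, so $\omega_M\le CM^{-c}$. In both cases Theorem 2 completes the proof. ∎

## D Proof of Theorem 4

*Part (a).* Fix $\theta,\vartheta$ and put $x=\kappa^2T(\theta-\vartheta)^2/2$. Let $A_t=\{\pi_{t,\vartheta}>\pi_{t,\theta}\}$ and consider the count $\sum_{t,i}\mathbb I\{v_t^i\in A_t\}$.

Under each of $\Psi_{\theta|\theta}$ and $\Psi_{\vartheta|\theta}$, this count is distributed as a sum of $MT$ independent Bernoulli variables. The two means differ by at least $\kappa T|\theta-\vartheta|$. Let $E$ be the event that the count exceeds their midpoint. Hoeffding's inequality gives

$$\Psi_{\theta|\theta}(E)\le e^{-x/M},\qquad\Psi_{\vartheta|\theta}(E^c)\le e^{-x/M}.$$

Use $a\le1$ on $E$ and $a\le rW$ on $E^c$. The mean acceptance probability of a forward move is then at most $(1+r)e^{-x/M}$. Since $\int\pi(\mathrm d\theta)q(\theta,\mathrm d\vartheta)r(\theta,\vartheta)\le1$, formula (6) with $G(\theta)=\theta$ gives

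$$\mathcal E_{\mathring P^M}(G)\le\frac{2}{\kappa^2T}\sup_{x\ge0}xe^{-x/M}\le\frac{M}{\kappa^2T}.$$

For MHAAR-S, apply the same test to a single path. This gives a set $E$ of paths with $\pi_\theta(E)\le e^{-x}$ and $\pi_\vartheta(E^c)\le e^{-x}$. At equilibrium each $u^i$ has law $\pi_\theta$. Splitting according to whether some $u^i$ lies in $E$, the mean forward acceptance probability is at most $\min\{1,Ne^{-x}\}+re^{-x}$. Hence

$$\mathcal E_{\mathring P^{M,N}}(G)\le\frac1{\kappa^2T}\Big[\sup_{x\ge0}x\min\{1,Ne^{-x}\}+\sup_{x\ge0}xe^{-x}\Big]\le\frac{\log N+2/e}{\kappa^2T}.$$

Dividing both bounds by $\mathrm{var}_\pi(\theta)$ proves (a).

*Part (b).* The upper bound follows from (a) and $\mathrm{Gap}\le2$. For the lower bound, let $q$ be the random walk with increments uniform on $[-\varsigma,\varsigma]$, reflected at the ends of $\Theta$. Take $\varsigma=\min\{|\Theta|,c\sqrt{M/T}\}$, with $c$ small enough for Corollary 1 to apply.

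Split each segment $[x,x']\subset\Theta$ into $n=\lceil|\Theta|/\varsigma\rceil$ equal steps. The map from $(x,x')$ to the endpoints of any one step has Jacobian $1/n$. The Cauchy–Schwarz inequality therefore gives, for every $G$,

$$\iint_{x<x'}\{G(x)-G(x')\}^2\,\mathrm dx\,\mathrm dx'\le n^3\iint_{0<x'-x\le\varsigma}\{G(x)-G(x')\}^2\,\mathrm dx\,\mathrm dx'.$$

Since $\pi$ is comparable to the uniform density, this implies $\mathrm{Gap}(P)\ge c\varsigma^2/|\Theta|^2$. For the same reason, $\mathrm{var}_\pi(\theta)\asymp|\Theta|^2$. Corollary 1 now gives $\mathrm{Gap}(\mathring P^M)\ge c\min\{1,M/\mathcal I\}$. ∎
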